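\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem*{definition}{Definition}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\erasegd}{\textsc{ErasureHead}}

\title{A Short Convergence Proof for \erasegd{}\\ Using Negative Correlation of Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Wang, Charles and Papailiopoulos that \erasegd, a distributed gradient method based on approximate gradient codes, converges linearly to a noise floor on Polyak-\L{}ojasiewicz (PL) functions. The proof rests on one observation: losing one block of gradients makes it no more likely that another is lost. A single descent inequality then gives all four original convergence bounds. It also shows that the full rate of gradient descent and a noise floor of order $1/n$ can be had with the same step-size. We need the gradients to be bounded only along the run. If they are bounded everywhere, as originally assumed, a second argument of a few lines proves the theorem by showing that the objective is constant.
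\end{abstract}

\section{Introduction}

Large models are usually trained by dividing each gradient computation among many machines. A synchronous method then advances at the pace of its slowest machines, the {\it stragglers}. Gradient coding \cite{tandon} replicates the work so that the gradient can be assembled before everyone has answered. {\it Approximate} gradient coding \cite{raviv,charles} waits for still fewer answers and accepts some error.

Wang, Charles and Papailiopoulos \cite{wang} built the training method \erasegd{} on this idea. Their main theorem says that it converges linearly down to a small noise floor. Their proof computes the joint erasure probabilities by inclusion-exclusion and uses them to bound the second moment of the gradient estimate. That bound leaves a noise term proportional to $\|\nabla f\|^2$. They dispose of this term in two ways, each with its own descent calculation and recursion. One way raises the noise floor, and the other shortens the step.

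We show that this term can be dropped at the outset, because its true coefficient is never positive.

\subsection{Our Contributions}

\paragraph{One argument for all step-sizes.} Suppose that $f$ is a $\beta$-smooth, $\mu$-PL average of $n$ functions whose gradients have norm at most $\sigma$ along the run. Each worker computes $c$ gradients, and we wait for $r$ workers, where $cr/n\geq\ln 2$. We prove that for every step-size $0<\gamma\leq 1/\beta$, the expected error after $T$ steps satisfies
$$\Delta_T\leq(1-\gamma\mu)^T\Delta_0+\frac{2ce^{-cr/n}\sigma^2}{\mu n}.$$
The precise statements, Theorems \ref{thm:main} and \ref{thm:explicit}, imply Theorems 1 and 2 of \cite{wang} with equal or better constants. The proof uses the sign of one covariance and one recursion, and invokes no outside result. For $\gamma=1/\beta$ it removes the term $e^{-cr/n}\sigma^2/\mu$ from the original noise floor, a gain of order $n/c$.

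\paragraph{The gradient bound.} In \cite{wang}, both the PL condition and the gradient bound are assumed at every point. Proposition \ref{prop:const} shows that $f$ is then constant, which is by itself a complete proof of the bounds as printed. The argument of \cite{wang} uses the gradient bound only at the iterates, however, and in that form the theorem applies to nonconstant functions. We therefore prove that form, without using Proposition \ref{prop:const}.

Section \ref{sec:time} derives the runtime comparison of \cite{wang} from our bounds, with two small corrections.

\subsection{Related Work}

The closest work is \cite{wang}. The algorithm, the notation and the target bounds come from there, and the identity in our Lemma \ref{lem:var} is a centered form of their second moment formula. The code is due to \cite{tandon}, and its error under random stragglers was studied in \cite{charles}. Later convergence analyses treat other codes, including pairwise balanced assignments \cite{bitar}, expander codes \cite{glasgow} and communication-efficient codes \cite{munim}.

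Our descent step is the standard one for PL functions \cite{polyak,karimi}, written in terms of the variance as in \cite{bottou,ajalloeian}. The general theorems in \cite{bottou,ajalloeian} take a noise bound as input. Given the bound from \cite{wang}, they too require a shorter step or a higher floor. The negative correlation we use is an instance of the negative association of sampling without replacement \cite{joagdev}, and we prove it directly. Our contribution is to notice that it removes this trade-off.

Bounded gradients are known to be incompatible with strong convexity \cite{nguyen}. Closer to Proposition \ref{prop:const}, Theorem 2.1 of \cite{masiha} shows that a globally smooth function satisfying a global PL-type inequality with exponent below $2$ is constant. Our proof of the proposition needs only differentiability. It uses the finite-dimensional penalty argument \cite{hiriart} for Ekeland's variational principle \cite{ekeland}.

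\section{Problem Setup}

Let $f=\frac1n\sum_{j=1}^n f_j$, where each $f_j:\real^d\to\real$ is differentiable. The fractional repetition code splits the indices into $n/c$ blocks $C_i$ of size $c$, and splits $k$ workers into $n/c$ groups of size $\ell=kc/n$. Each worker in group $i$ computes
$$u_i(x)=\frac1n\sum_{j\in C_i}\nabla f_j(x),\qquad\text{so that}\qquad\sum_i u_i(x)=\nabla f(x).$$
In each iteration, a uniformly random set of $r\geq1$ workers responds, independently of earlier iterations. The others straggle. Let $Y_i=1$ if some worker in group $i$ responds. Otherwise let $Y_i=0$ and call block $i$ {\it erased}. Define
$$p=\PP[Y_i=0],\qquad q=\PP[Y_i=0\text{ or }Y_j=0]\quad(i\neq j).$$
By symmetry these do not depend on the indices. If there is only one block, we set $q=p=0$. Since $r\geq 1$, we have $p<1$.

Starting from a fixed $x_0$, the method iterates
$$x_{t+1}=x_t-\gamma\hat g(x_t),\qquad \hat g(x)=\frac{1}{1-p}\sum_i Y_iu_i(x).$$
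Thus $\EE[\hat g(x)]=\nabla f(x)$. Each $x_t$ takes finitely many values, so all expectations below are finite.

\begin{definition}
We call $f$ $\beta$-smooth if $f(y)\leq f(x)+\langle\nabla f(x),y-x\rangle+\frac\beta2\|y-x\|^2$ for all $x,y$.
\end{definition}

\begin{definition}
We call $f$ $\mu$-PL if it attains a minimum value $f^*$ and $\frac12\|\nabla f(x)\|^2\geq\mu(f(x)-f^*)$ for all $x$.
\end{definition}

Throughout, $f$ is $\beta$-smooth and $\mu$-PL with $\beta\geq\mu>0$. We write
$$\Delta_T=\EE[f(x_T)-f^*],\qquad\kappa=\mu/\beta,\qquad\rho=e^{-cr/n}.$$

We now state the results to be recovered. Assuming $\|\nabla f_j(x)\|\leq\sigma$ for all $j$ and $x$, Theorem 1 of \cite{wang} asserts that
\begin{align}
\Delta_T&\leq(1-\kappa)^T\Delta_0+\frac{p\sigma^2}{2(1-p)\mu}+\frac{(q-p)c\sigma^2}{2(1-p)^2\mu n}&&\text{if }\gamma=1/\beta,\label{eq:w1}\\
\Delta_T&\leq(1-(1-p)\kappa)^T\Delta_0+\frac{(q-p)c\sigma^2}{2(1-p)\mu n}&&\text{if }\gamma=(1-p)/\beta.\label{eq:w2}
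\end{align}
Assuming also that $c\geq n\ln(2)/r$, their Theorem 2 asserts that
\begin{align}
\Delta_T&\leq(1-\kappa)^T\Delta_0+\frac{\rho\sigma^2}{\mu}+\frac{4c\rho\sigma^2}{\mu n}&&\text{if }\gamma=1/\beta,\label{eq:w3}\\
\Delta_T&\leq(1-(1-\rho)\kappa)^T\Delta_0+\frac{2c\rho\sigma^2}{\mu n}&&\text{if }\gamma=(1-p)/\beta.\label{eq:w4}
\end{align}

\section{Convergence Analysis}

We first show that erasures are rare and negatively correlated. This bounds the variance of $\hat g$ by a constant, and one descent inequality finishes the proof.

\begin{lemma}\label{lem:neg}
We have $p\leq\rho$, and $\Cov(Y_i,Y_j)\leq0$ for $i\neq j$.
\end{lemma}

\begin{proof}
Given that $h$ specified workers straggle, another one does so with probability $a_h=1-r/(k-h)$. Set $a_h=0$ for $h>k-r$. The $a_h$ are nonnegative and nonincreasing, so
$$p=a_0\cdots a_{\ell-1}\leq(1-r/k)^\ell\leq\rho,\qquad\PP[Y_i=Y_j=0]=a_0\cdots a_{2\ell-1}\leq p^2.$$
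Finally, $\Cov(Y_i,Y_j)=\Cov(1-Y_i,1-Y_j)=\PP[Y_i=Y_j=0]-p^2$.
\end{proof}

\begin{lemma}\label{lem:var}
At any point $x$ where $\|\nabla f_j(x)\|\leq\sigma$ for all $j$,
$$\EE\|\hat g(x)-\nabla f(x)\|^2\leq V:=\frac{(q-p)c\sigma^2}{(1-p)^2n}.$$
\end{lemma}

\begin{proof}
Let $\theta\leq0$ be the common covariance of distinct $Y_i,Y_j$, with $\theta=0$ if there is one block. Since $\EE[Y_i^2]-\EE[Y_iY_j]=q-p\geq0$, we have $\Var(Y_i)=\theta+(q-p)$. Hence
$$(1-p)^2\,\EE\|\hat g-\nabla f\|^2=\sum_{i,j}\Cov(Y_i,Y_j)\langle u_i,u_j\rangle=\theta\|\nabla f\|^2+(q-p)\sum_i\|u_i\|^2.$$
The first term on the right is at most $0$. The last sum has $n/c$ terms, each at most $(c\sigma/n)^2$.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that $\|\nabla f_j(x_t)\|\leq\sigma$ almost surely for all $j$ and all $t<T$. Then for every $0<\gamma\leq1/\beta$,
$$\Delta_T\leq(1-\gamma\mu)^T\Delta_0+B,\qquad B:=\frac{\gamma\beta V}{2\mu}=\gamma\beta\,\frac{(q-p)c\sigma^2}{2(1-p)^2\mu n}.$$
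\end{theorem}

\begin{proof}
We use smoothness and Lemma \ref{lem:var}, and then $\gamma\beta\leq1$ and the PL condition:
\begin{align*}
\EE[f(x_{t+1})\mid x_t]&\leq f(x_t)-\gamma\|\nabla f(x_t)\|^2+\frac{\beta\gamma^2}{2}\left(\|\nabla f(x_t)\|^2+V\right)\\
&\leq f(x_t)-\gamma\mu\,(f(x_t)-f^*)+\gamma\mu B.
\end{align*}
Taking expectations gives $\Delta_{t+1}-B\leq(1-\gamma\mu)(\Delta_t-B)$. Since $1-\gamma\mu\geq0$, induction gives $\Delta_T-B\leq(1-\gamma\mu)^T(\Delta_0-B)\leq(1-\gamma\mu)^T\Delta_0$.
\end{proof}

Setting $\gamma=1/\beta$ gives \eqref{eq:w1} without its middle term, and setting $\gamma=(1-p)/\beta$ gives \eqref{eq:w2}. The next theorem makes the floor explicit, and implies \eqref{eq:w3} and \eqref{eq:w4}.

\begin{theorem}\label{thm:explicit}
Keep the assumptions of Theorem \ref{thm:main}. If $c\geq n\ln(2)/r$, then
$$\Delta_T\leq(1-\gamma\mu)^T\Delta_0+\frac{2c\rho\sigma^2}{\mu n}.$$
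If $\gamma=(1-p)/\beta$, then with no restriction on $c$,
$$\Delta_T\leq(1-(1-\rho)\kappa)^T\Delta_0+\frac{c\rho\sigma^2}{\mu n}.$$
\end{theorem}

\begin{proof}
Since $q\leq\min\{2p,1\}$, we have $q-p\leq\min\{p,1-p\}\leq2p(1-p)$. Together with $p\leq\rho$, this gives
$$B\leq\frac{\gamma\beta}{1-p}\cdot\frac{c\rho\sigma^2}{\mu n}.$$
In the first case $p\leq\rho\leq1/2$, so $\gamma\beta/(1-p)\leq2$. In the second, $\gamma\beta/(1-p)=1$ and $\gamma\mu\geq(1-\rho)\kappa$.
\end{proof}

This completes the proof of \eqref{eq:w1}--\eqref{eq:w4}.

\begin{remark}
The assumptions can be met by nonconstant functions, and Theorem \ref{thm:main} can hold with equality. Let $n/c$ be even and $f_j(x)=\frac12(x-b_j)^2$ on $\real$, where $b_j=1$ on half of the blocks and $b_j=-1$ on the rest. Take $\mu=\beta=1$ and $x_0=0$. If $\gamma=1-p$, then $x_{t+1}$ is a convex combination of $x_t$ and the $b_j$, so $\sigma=2$ works for all $T$. If $\gamma=1$ and $T=1$, then $\sigma=1$ works, Lemma \ref{lem:var} is an equality at $x_0$, and $\Delta_1=V/2=B$.
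\end{remark}

The following proposition explains why we imposed the gradient bound only at the iterates.

\begin{proposition}\label{prop:const}
If $f:\real^d\to\real$ is differentiable and $\mu$-PL, and $\|\nabla f\|\leq\sigma$ everywhere, then $f$ is constant.
\end{proposition}

\begin{proof}
The PL condition gives $f\leq f^*+\sigma^2/(2\mu)$. So for any $x$ and $\epsilon>0$, the continuous function $y\mapsto f(y)-\epsilon\|y-x\|$ tends to $-\infty$ at infinity and has a maximizer $z$. Then $f(z)\geq f(x)$. Also $f(y)-f(z)\leq\epsilon\|y-z\|$ for all $y$, so $\|\nabla f(z)\|\leq\epsilon$. The PL condition at $z$ now gives $f(x)-f^*\leq f(z)-f^*\leq\epsilon^2/(2\mu)$. Let $\epsilon\to0$.
\end{proof}

Under the hypotheses printed in \cite{wang}, we therefore have $\Delta_T=0$. The right-hand sides of \eqref{eq:w1}--\eqref{eq:w4} are nonnegative, so this is a second proof of those bounds.

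\section{Probabilistic Runtime Analysis}\label{sec:time}

We use the delay model of \cite{lee} with the parameters of \cite{wang}. Let $k=n$ and $r=\delta n$ with $0<\delta<1$. A worker holding $b$ gradients takes time $b/n$ plus an exponential delay of mean $b/(\lambda n)$, where $\lambda=1/c$. All delays are independent, so the $r$ fastest workers form a uniformly random set.

Uncoded gradient descent (Unc) has $b=1$ and waits for every worker. Exact gradient coding (EGC) has $b=c$ and waits for one worker from each group. Both use $\gamma=1/\beta$. \erasegd{} (AGC) has $b=c$, uses $\gamma=(1-p)/\beta$, and waits for $r$ workers. It may stop waiting once every block has arrived, which does not change the update.

As in the introduction of \cite{wang}, accuracy is measured by $\Delta_t$. For each method, let $T_\epsilon$ be the time to complete the smallest number $t$ of iterations for which $\Delta_t\leq\epsilon$.

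\begin{theorem}\label{thm:time}
Suppose that $\|\nabla f_j(x_t)\|\leq\sigma$ almost surely along the runs, that $\kappa<1$, and that $3c\rho\sigma^2/(\mu n)\leq\epsilon<\Delta_0$. Let $\eta=1-\rho$ and
$$N=\left\lceil\frac{\log(\Delta_0/\epsilon)}{\log(1/(1-\kappa))}\right\rceil,\qquad N'=\left\lceil\frac{\log(3\Delta_0/(2\epsilon))}{\log(1/(1-\eta\kappa))}\right\rceil.$$
Then
$$\EE[T^{\rm Unc}_\epsilon]\leq N\,\frac{c\log n+c+1}{n},\qquad\EE[T^{\rm EGC}_\epsilon]\leq N\,\frac{c\log(n/c)+2c}{n},$$
$$\EE[T^{\rm AGC}_\epsilon]\leq N'\,\frac{c^2\log(1/(1-\delta))+c}{n}.$$
If $\kappa=1$, the same bounds hold with $N=1$.
\end{theorem}

\begin{proof}
The exact methods have the iterates of the case $r=k$, where $p=q=0$. By Theorem \ref{thm:main}, $N$ iterations suffice for them. For AGC, Theorem \ref{thm:explicit} gives $\Delta_{N'}\leq2\epsilon/3+\epsilon/3$. Both counts are deterministic, so it remains to bound the mean length of an iteration.

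Let $H_m=\sum_{j=1}^m1/j$. While $j$ independent exponential delays of mean $\tau$ are still running, memorylessness shows that the wait for the next to end is exponential with mean $\tau/j$. In particular, the smallest delay in a coded group is exponential with mean $c/n$. Summing these waits, the mean times to hear from all uncoded workers, from all coded groups, and from $r$ coded workers are, respectively,
\begin{equation}\label{eq:times}
\frac{1+cH_n}{n},\qquad\frac{c+cH_{n/c}}{n},\qquad\frac{c+c^2(H_n-H_{n-r})}{n}.
\end{equation}
Now use $H_m\leq1+\log m$ and $H_n-H_{n-r}\leq\log(n/(n-r))$.
\end{proof}

\begin{remark}
This corrects Theorem 3 of \cite{wang} in two places. The iteration counts are rounded up. Also, the EGC bound has $2c$ in place of $c+1$, because Lemma 8 of \cite{wang} has $H_n-H_c$ where \eqref{eq:times} has $H_{n/c}$.

To see that the EGC bound needs both changes, take $f_j(x)=x^2/2$ for all $j$, with $\beta=x_0=\sigma=1$, $\epsilon=1/4$ and $n$ large, and let $\mu$ approach $1$. Exactly one iteration is needed, while the unrounded count tends to $0$. Since $H_m-\log m>1/2$, the mean length of that iteration exceeds $(c\log(n/c)+c+1)/n$ whenever $c\geq2$.

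When $\eta\kappa\leq1/2$, we have $N'\leq\log(3\Delta_0/\epsilon)/\log(1/(1-\eta\kappa))$, so the AGC bound of \cite{wang} follows exactly as printed.
\end{remark}

\section{Conclusion}

Erasures in the fractional repetition code are negatively correlated, so the variance of the decoded gradient has a bound with no $\|\nabla f\|^2$ term. The convergence theorem for \erasegd{} then follows from one standard descent inequality, for every step-size up to $1/\beta$. The proof of Theorem \ref{thm:main} uses only that the blocks share a common erasure probability and a common nonpositive covariance. It applies unchanged to any straggler model that has these two properties and is independent and identically distributed across iterations.

\end{document}
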